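# Nonparametric Adaptive Control for Unbounded State Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Controlling an unknown nonlinear system along a single trajectory is a basic problem of online learning. Logarithmic regret is classical for linear models. For nonparametric models, existing guarantees restrict the size or the slope of the unknown dynamics, and the optimal regret has not been determined. The difficulty is that every prediction error moves the state, so the learner creates the tails of its own data. We determine the minimax regret, up to logarithmic factors, for systems whose unknown part enters through the input. The unknown function has smoothness $s$ and may grow linearly with any slope, the noise has only $p>2$ moments, and no stabilizing controller is given. In dimension $d$, the minimax regret in probability is
$$\tilde\Theta\left(T^{\frac{d}{2s+d}}+T^{\frac{d}{d+p}}+T^{\frac2p}\right).$$
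We give two randomized nearest neighbor methods that attain this rate. The first uses $s$. The second needs only an upper bound on $s$. Neither uses the slope or any information about the noise.

## 1 Introduction

In adaptive control, a learner observes a state $X_t$, chooses an input $U_t$, and must learn the dynamics from the trajectory that it is steering. A benchmark model is
$$X_{t+1}=f(X_t)+U_t+W_t,$$
with unknown $f$ and noise $W_t$. A controller that knew $f$ would cancel it, and the regret $\sum_t\|f(X_t)+U_t\|^2$ is the excess quadratic cost of not knowing it. For standard parametric models the regret is logarithmic (Lai, 1986; Guo, 2002).

Xie & Guo (2000) asked how the performance of feedback depends quantitatively on the uncertainty, and took up the case of nonparametric $f$. For scalar systems with bounded disturbances, they proved that deterministic feedback can guarantee stability exactly when the slope of $f$ is below $3/2+\sqrt2$. Other performance guarantees assume a stable plant or a good prior model (Portier & Oulidi, 2000), a parametrization (Boffi et al., 2021), or a bounded model class with persistent excitation (Muehlebach et al., 2025). To our knowledge, the optimal regret without such conditions has been unknown even for scalar Lipschitz $f$ and Gaussian noise.

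| | Unknown dynamics | Noise | Further condition | Guarantee |
|---|---|---|---|---|
| Xie & Guo (2000) | Lipschitz, $d=1$ | bounded | slope $<3/2+\sqrt2$ | stability, asymptotic tracking |
| Portier & Oulidi (2000) | nonparametric | stochastic | stable plant or prior model | asymptotic optimality |
| Boffi et al. (2021) | linear in a parameter | bounded | incremental stability | $\tilde O(\sqrt T)$ |
| Muehlebach et al. (2025) | bounded, Lipschitz | Gaussian | persistent excitation | roughly $T^{\frac{d+m}{d+m+2}}$ |
| This work | smoothness $s$, any slope | $p$ moments | none | $\tilde O(T^\gamma)$ |
| Minimax lower bound | smoothness $s$, any slope | $p$ moments | | $\Omega(T^\gamma)$ |

*Table 1. Here $m$ is the input dimension and $\gamma=\max\{\frac d{2s+d},\frac d{d+p},\frac2p\}$. The third and fourth rows use other cost criteria, and the fourth allows an unknown dependence on the input.*

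We solve this problem with an idea that Zhao et al. (2025) developed for contextual bandits with unbounded contexts. They let the local supply of samples set the size of each neighborhood. They then bound the number of costly steps in a neighborhood, and integrate this bound against the expected density of samples and its tail.

Their contexts are i.i.d., so the tail is given. Here it depends on the errors that we want to bound. We close this loop in two steps. First, we show that the expected number of states beyond radius $r$ is at most of order $Tr^{-p}+Sr^{-2}$, where $S$ is the expected regret up to the exit from a large ball. Local counting then bounds $S$ in terms of itself, with a coefficient below one. Second, we perturb the input at random in proportion to the nearest neighbor distance. The same count shows that the state then stays, with high probability, in a ball whose radius is of order $T^{1/p}$.

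### 1.1 Contribution

- We prove a minimax lower bound with three regimes. They come from the bulk of the state distribution, its sparse tail, and its extreme values.
- We give a nearest neighbor method that matches this bound up to logarithmic factors, for every dimension, smoothness, slope and moment order $p>2$. Its guarantee also holds almost surely.
- We show that the same rate is attainable when the smoothness is unknown.

All results are proved for a model that also covers underactuated systems. Complete proofs are in the appendices.

## 2 Related Work

**Nonparametric adaptive control.** The controller of Xie & Guo (2000) already uses a nearest neighbor estimate. Zhang & Guo (2002) and Liu (2026) study the corresponding stability thresholds for high-order and vector systems. Portier & Oulidi (2000) analyze kernel estimates in closed loop. These works do not identify an optimal regret.

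**Regret in nonlinear control.** Kakade et al. (2020) and Boffi et al. (2021) treat dynamics that are linear in known features. Muehlebach et al. (2025) allow classes with finite packing numbers, which excludes linearly growing Lipschitz functions in the supremum norm. Li (2026) studies a regulator for parametrized stochastic plants. The exponents there have the form of our first term at $s=1$ and of our third term, and they are shown to be sharp for that regulator. Our lower bound holds for all policies.

**Local methods with unbounded data.** The closest work in technique is Zhao et al. (2025). Their regret has a tail term $T^{1-\beta}$, and $p$ moments give every $\beta<p/(p+d)$. Our second term is its counterpart. For i.i.d. regression, Kohler et al. (2009) identified the moment threshold $p=2s$.

We also borrow several standard devices. Refining a region after enough visits appears in Hazan & Megiddo (2007) and Slivkins (2014). Randomizing in proportion to uncertainty goes back to Thompson (1933), and Faradonbeh et al. (2019) use random feedback to stabilize linear systems. The ridge regression identity behind Lemma 4 is known (Azoury & Warmuth, 2001; Zhdanov & Kalnishkan, 2013).

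## 3 Preliminaries

Write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. From a fixed $X_1\in\mathbb R^d$, the state evolves as
$$X_{t+1}=AX_t+B\big(f(X_t)+U_t\big)+W_t. \tag{1}$$
The matrices $A$ and $B$ are known, and the measurable function $f:\mathbb R^d\to\mathbb R^m$ is unknown. A policy draws $U_t$ from a distribution determined by $X_{1:t}$ and $U_{1:t-1}$. Its regret is
$$R_T=\sum_{t=1}^T\|e_t\|^2,\qquad e_t=f(X_t)+U_t .$$
Up to constants, $R_T$ is the total squared distance between the actual trajectory and that of the oracle $U_t=-f(X_t)$ under the same noise (Lemma 1).

**Assumption 1.** $A$ has spectral radius below one, and $B$ has rank $m$.

Any stabilizable pair with $B$ of full column rank takes this form after a linear feedback. The plant itself can be highly unstable, because the slope of $f$ is arbitrary.

**Assumption 2.** For some $L\ge1$, integer $\ell\ge0$ and $0<s\le\ell+1$:

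(a) $|f(0)|\le L$, and $|f(x)-f(x')|\le L\max\{1,|x-x'|\}$ for all $x,x'$;

(b) on every cube of side $h\le1$, $f$ is uniformly within $Lh^s$ of a polynomial map of degree at most $\ell$.

Part (a) is a generalized Lipschitz condition of the kind used by Xie & Guo (2000). Part (b) follows from Hölder smoothness of order $s$ by Taylor's theorem.

**Assumption 3.** The $W_t$ are i.i.d. with mean zero, and $\mathbb E|W_t|^p\le M$ for some $p>2$ and $M\ge1$.

The noise need not have a density or excite every direction.

**Example 1.** For $A=0$ and $B=I$, (1) is the benchmark model. Here $\|e_t\|^2$ is the conditional mean of the excess cost $\|X_{t+1}\|^2-\|W_t\|^2$.

**Example 2.** The system $y_{t+1}=f(y_t,\dots,y_{t-d+1})+u_t+w_t$ has the form (1), with $A$ the shift matrix and $B$ the first basis vector.

Let $B^+$ be a left inverse of $B$. After step $t$, the learner can compute the *label*
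$$Y_t=B^+(X_{t+1}-AX_t)-U_t=f(X_t)+\xi_t,\qquad \xi_t=B^+W_t .$$

Positive constants $c,C$, and those hidden by $\lesssim$ and $\asymp$, depend only on $A,B,X_1,L,\ell,s,p,M$. They may change between lines. Throughout,
$$\gamma=\max\left\{\frac d{2s+d},\ \frac d{d+p},\ \frac2p\right\}<1 .$$

## 4 Minimax Analysis

Our upper bounds hold in probability. We therefore prove the lower bound in probability too, which is stronger than proving it in expectation.

**Theorem 1.** Fix any $A,B$ satisfying Assumption 1. For all large $T$ and every policy, there are a function $f$ and a noise distribution satisfying Assumptions 2 and 3 such that
$$\mathrm P(R_T\ge cT^\gamma)\ge c .$$
With $T^{d/(2s+d)}$ in place of $T^\gamma$, the noise can be taken to be $N(0,\sigma^2I)$.

*Proof (outline).* The noise is Gaussian, but with probability $r^{-p}$ it is multiplied by $r$. We place bumps of width $h$ and unknown signs at distance about $r$ from the origin. The noise sends the state there about $Tr^{-p}$ times. A policy with small regret cannot afford many more visits, so it learns few of the signs. Assouad's method (Tsybakov, 2009) and three choices of $(r,h)$ give the three terms. See Appendix B. ∎

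The first term is the usual cost of nonparametric regression. It dominates when $p\ge\max\{2s,2+4s/d\}$. The second counts the unit cubes that are visited only a few times. It dominates when $d\ge3$ and $2d/(d-2)\le p\le2s$. The third is the cost of the most distant states, at which $f$ is uncertain by order $T^{1/p}$.

## 5 Nearest Neighbor Method with Known Smoothness

A *dyadic cube* is a set $h(z+[0,1)^d)$ with $z\in\mathbb Z^d$ and $h$ an integer power of two. Let $Q_h(x)$ be the dyadic cube of side $h$ that contains $x$. We define neighbors through these cubes because later states depend on earlier noise. Whether a sample belongs to a fixed cube is decided before its own noise is drawn.

Let $H(x)$ be the smallest of $1,2,4,\dots$ that exceeds $|x|$. The *neighbor distance* at step $t$ is
$$h_t=\min\big\{h\in\{1,2,4,\dots,H(X_t)\}:\ Q_h(X_t)\text{ contains an earlier state}\big\},$$
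with $h_t=2H(X_t)$ if this set is empty. The step is *far* if $h_t\ge2$, and *near* if $h_t=1$.

**Far steps.** Let $\hat Y_t$ be the label of the earliest state in $Q_{h_t}(X_t)$. If $h_t=2H(X_t)$, put $\hat Y_t=0$ instead. Draw a fresh $V_t\sim N(0,I_m)$ and play
$$U_t=-\hat Y_t+h_tV_t . \tag{2}$$
Where Zhao et al. (2025) add a bonus proportional to the neighbor distance, we add a random vector of that size.

**Near steps.** Let $\bar Y_t$ be the mean of the earlier labels in $Q_1(X_t)$. Let $\Pi_t$ be coordinatewise clipping to $\bar Y_t+[-\ln t,\ln t]^m$. Put
$$k_h=\max\{1,h^{-2s}\}.$$
Assign step $t$ to the largest dyadic cube $Q\ni X_t$ of side $h\le1$ to which fewer than $k_h$ earlier steps were assigned. This balances the squared bias $h^{2s}$ against the variance $1/k_h$, so dense regions get small cubes and many neighbors.

Let $O_Q$ be the value of $\bar Y$ at the first step assigned to $Q$. Rescale $Q$ to $[0,1)^d$, and let $\psi_Q(x)$ list the monomials of degree at most $\ell$ in the rescaled coordinates. Divide this vector by the square root of its length, so that $\|\psi_Q\|\le1$. Compute
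$$\hat\Theta=\arg\min_\Theta\ \|\Theta\|_F^2+\sum_{i<t\text{ assigned to }Q}\|Y_i-O_Q-\Theta\psi_Q(X_i)\|^2,$$
$$P_t=\Pi_t\big(O_Q+\hat\Theta\psi_Q(X_t)\big). \tag{3}$$

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Observe $X_t$ and compute $h_t$.
> 2. If $h_t\ge2$, play (2). Otherwise compute (3) and play $U_t=-P_t$.
> 3. Observe $X_{t+1}$ and store $(X_t,Y_t)$.

The algorithm does not use $L$, $p$, $M$ or $T$.

**Theorem 2.** Under Assumptions 1–3, for every $T\ge2$ and $\delta\in(0,1/2]$, Algorithm 1 satisfies
$$R_T\le\delta^{-C}\,T^\gamma\ln^{d+2}T \tag{4}$$
with probability at least $1-\delta$. Moreover, $R_T=O(T^\gamma\ln^{C}T)$ almost surely.

Together with Theorem 1, this identifies the minimax exponent in all regimes.

**Remark 1.** For noise $N(0,\sigma^2I)$, $p$ can be taken arbitrarily large, and the minimax regret is $\tilde\Theta(T^{d/(2s+d)})$. This is the cumulative error of i.i.d. regression on a bounded cube. For scalar Lipschitz systems it equals $\tilde\Theta(T^{1/3})$, whatever the slope.

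**Remark 2.** There is no conflict with Xie & Guo (2000). Their destabilizing function is built along the trajectory of a deterministic feedback law. In (1), $f$ is fixed before the noise and the perturbations are drawn.

## 6 Nearest Neighbor Method with Adaptive Smoothness

Now suppose that $\ell$ and $T$ are known, but $s$ is not. Take the candidates $s_j=j/\ln T$ for $1\le j\le J=\lceil(\ell+1)\ln T\rceil$. Each candidate keeps its own assignments along the common trajectory, and produces a prediction $P_t^j$ by (3).

> **Algorithm 2.** At a far step, play (2). At a near step:
> 1. Compute $P_t^1,\dots,P_t^J$.
> 2. For each output coordinate, run ridge regression with unit penalty on all earlier near steps $i$. The target is $Y_i-\bar Y_i$, and the feature vector is $(P_i^j-\bar Y_i)_{j\le J}/(\sqrt J\ln T)$.
> 3. Let $\hat z_t\in\mathbb R^m$ be the resulting prediction at step $t$. Play $U_t=-\Pi_t(\bar Y_t+\hat z_t)$.

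One set of weights suffices for the whole space, since each candidate already adapts to the local sample density.

**Theorem 3.** Under Assumptions 1–3, for every $T\ge\max\{2,e^{2/s}\}$ and $\delta\in(0,1/2]$, Algorithm 2 satisfies (4) with probability at least $1-\delta$.

In contextual bandits, adaptation to smoothness is impossible in general (Gur et al., 2022). It is possible here because every input yields a label on which all candidates can be scored.

## 7 Conclusion

We have determined the minimax regret of nonparametric adaptive control for the model (1), up to logarithmic factors. Unstable dynamics change the constants but not the exponent, while heavy-tailed noise adds two regimes.

Several questions remain. Our upper bounds hold in probability and almost surely, and they do not bound the expected regret. The constant $C$ in (4) grows quickly with $L$, and neither it nor the logarithmic power is optimized. The lower bound uses noise in all coordinates, so faster rates may be possible when the noise is confined to a subspace, as in Example 2. An unknown matrix $B$ is also outside our analysis.

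## A Expected Sample Measure

Write $X_t=X_t^\circ+D_t$, where
$$X_t^\circ=A^{t-1}X_1+\sum_{i<t}A^{t-1-i}W_i,\qquad D_t=\sum_{i<t}A^{t-1-i}Be_i .$$
Thus $X^\circ$ is the trajectory of the oracle.

**Lemma 1.** For every policy and all $t,n\ge1$:

(a) $\mathbb E|X_t^\circ|^p\le C$;

(b) $\sum_{t\le n+1}|D_t|^2\asymp R_n$;

(c) $|X_t|\le C\max\{1,\ \max_{i<t}|e_i|,\ \max_{i<t}|W_i|\}$.

*Proof.* Assumption 1 gives $\sum_j\|A^j\|<\infty$. Then (a) follows from Minkowski's inequality, (c) from the triangle inequality, and the upper bound in (b) from Young's convolution inequality. For the lower bound in (b), use $e_t=B^+(D_{t+1}-AD_t)$. ∎

The next definition is a stopped version of the expected sample density of Zhao et al. (2025).

**Definition 1.** For $Z\ge1$, let $\mathcal T=\{t\le T:\ |X_i|\le Z\text{ for all }i\le t\}$. Define
$$q(E)=\mathbb E\,\#\{t\in\mathcal T:X_t\in E\},\qquad S=\mathbb E\sum_{t\in\mathcal T}\|e_t\|^2 .$$

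**Lemma 2.** For every $r>0$, $\ q(\{|x|>r\})\lesssim Tr^{-p}+Sr^{-2}$.

*Proof.* If $|X_t|>r$, then $|X_t^\circ|>r/2$ or $|D_t|>r/2$. By Lemma 1(a), the first event has probability at most $Cr^{-p}$. Since $\mathcal T$ is an initial segment, Lemma 1(b) shows that the second occurs at most $Cr^{-2}\sum_{t\in\mathcal T}\|e_t\|^2$ times in $\mathcal T$. ∎

## B Proof of Theorem 1

**Construction.** Take $1\le r\le T^{1/p}$, and $h>0$ such that $r/h$ is an integer. Put $n=Tr^{-p}\ge1$ and $N=(r/h)^d$. Let the noise have distribution
$$(1-r^{-p})\,N(0,\sigma^2I)+r^{-p}\,N(0,\sigma^2r^2I).$$
Assumption 3 holds for a small constant $\sigma$. For each constant $K'$, the density is at least $c(K')r^{-p-d}$ on $\{|w|\le K'r\}$. By joint convexity, the KL divergence between two translates that differ by $z$ is at most $\|z\|^2/(2\sigma^2)$.

Tile $[r,2r)^d$ by cubes $Q_j=x_j+[0,h)^d$, $j\le N$. Let $Q_j'$ be the concentric cube of side $h/2$. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is supported inside $(0,1)^d$ and equals one on $[1/4,3/4]^d$. For $v\in\{-1,1\}^N$, let $f_v$ have first coordinate
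$$a\sum_jv_j\varphi\left(\frac{x-x_j}h\right),\qquad a=\begin{cases}c_0h^s,&h\le1,\\ c_0h,&h>1,\end{cases}$$
and all other coordinates zero.

Assumption 2 holds for a small constant $c_0\le1$. For (a), $f_v(0)=0$, and $f_v$ is bounded by $c_0$ if $h\le1$ and is $Cc_0$-Lipschitz if $h>1$. For (b), consider a cube of side $h'\le1$. If $h'\ge h$, use the zero polynomial. Otherwise the Taylor remainder is at most $Ca(h'/h)^{\ell+1}\le Cc_0h'^s$. Note also that $a\le r$.

We claim that for a small constant $c_1$,
$$\min\{1,a^2\}\,n\le c_1N\quad\Longrightarrow\quad\max_v\mathrm P_v(R_T\ge ca^2n)\ge c. \tag{5}$$
Let $E=\{R_T\le a^2n\}$. We may assume that $\mathrm P_v(E)\ge9/10$ for all $v$, since otherwise the conclusion already holds.

**Step 1: the policy makes few visits.** For a constant $K\ge1$, let $\tau$ be the first $t$ at which $\#\{i\le t:|X_i|\ge r\}>Kn$. On $E$, Lemma 1(b) gives $\sum_{t\le T+1}|D_t|^2\le Cr^2n$. Hence, on $E$,
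$$\#\{t\le T:|X_t|\ge r\}\le\#\{t\le T:|X_t^\circ|\ge r/2\}+Cn .$$
The right side has mean at most $Cn$. So $\mathrm P_v(E\cap\{\tau\le T\})\le C/K$.

Let
$$\mu_t=AX_t+BU_t=X^\circ_{t+1}-W_t+D_{t+1}-Bf_v(X_t).$$
The second expression shows that $\mathbb E_v[\mathbf 1_E\sum_{t\le T}|\mu_t|^2]\le Cr^2T$. The event $G_t=\{\tau>t,\ |\mu_t|\le Kr\}$ is determined by $(X_i,U_i)_{i\le t}$. By Markov's inequality, we can fix $K$ so large that
$$\frac1{T-1}\sum_{t<T}\mathrm P_v(G_t)\ge\frac34\quad\text{for all }v. \tag{6}$$

**Step 2: most signs remain unknown.** Let $v^j$ be $v$ with its $j$-th sign flipped. Let $\epsilon_{v,j}$ be the total variation distance between the laws of $(X_i,U_i)_{i\le\tau\wedge T}$ under $v$ and $v^j$. Put $N_j=\#\{i<\tau\wedge T:X_i\in Q_j\}$, so that $\sum_jN_j\le Kn$.

The two systems differ only in transitions from $Q_j$. The chain rule for KL divergence and Pinsker's inequality give $\epsilon_{v,j}^2\le Ca^2\,\mathbb E_vN_j$. Coupling the systems until the first such transition gives $\epsilon_{v,j}^2\le\mathrm P_v(N_j\ge1)\le\mathbb E_vN_j$. By the Cauchy–Schwarz inequality, for small $c_1$,
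$$\frac1N\sum_j\epsilon_{v,j}\le C\sqrt{\min\{1,a^2\}Kn/N}\le\frac14 . \tag{7}$$

**Step 3: unknown signs cause errors.** For $t<T$, define
$$E_{t,j}=G_t\cap\{X_{t+1}\in Q'_j,\ \|e_{t+1}\|\ge a\}.$$
Restricted to $G_t$, the laws of $(X_i,U_i)_{i\le t}$ under $v$ and $v^j$ have a common part of mass at least $\mathrm P_v(G_t)-\epsilon_{v,j}$. Given any history in $G_t$, the density of $X_{t+1}$ on $Q_j'$ is at least $cr^{-p-d}$ under both systems. The rule for drawing $U_{t+1}$ is the same under both. On $Q'_j$ the two functions differ by $2a$, so every input has error at least $a$ under one of them. Therefore
$$\mathrm P_v(E_{t,j})+\mathrm P_{v^j}(E_{t,j})\ge\frac{cr^{-p}}N\big(\mathrm P_v(G_t)-\epsilon_{v,j}\big).$$

Let $\Xi=\sum_{t<T}\sum_j\mathbf 1(E_{t,j})$. Sum the last inequality over $t$ and $j$, and average over $v$. By (6) and (7), some $v$ has $\mathbb E_v\Xi\ge c_2n$.

Every time counted by $\Xi$ satisfies $t+1\le\tau$ and $|X_{t+1}|\ge r$. Thus $\Xi\le Kn+1\le2Kn$, and so $\mathrm P_v(\Xi\ge c_2n/2)\ge c_2/(4K)$. Since $R_T\ge a^2\Xi$, this proves (5).

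**Step 4: choice of parameters.** Let $C_1$ be a large integer constant. For large $T$, each row below satisfies $r\le T^{1/p}$ and the premise of (5).

| $r$ | $h$ | order of $a^2n$ |
|---|---|---|
| $1$ | $1/\lceil C_1T^{1/(2s+d)}\rceil$ | $T^{d/(2s+d)}$ |
| $\lceil C_1T^{1/(d+p)}\rceil$ | $1$ | $T^{d/(d+p)}$ |
| $T^{1/p}$ | $r/C_1$ | $T^{2/p}$ |

Choose the row with the largest exponent. In the first row the noise is Gaussian. ∎

## C Proof of Theorem 2

Let $\mathcal F_t=\sigma(W_i,V_i:i<t)$. The state $X_t$, the distance $h_t$, the assignment of step $t$ and the event $\{t\in\mathcal T\}$ are all $\mathcal F_t$-measurable.

Call a policy *admissible* if it plays (2) at far steps and, at near steps, $-U_t$ is an $\mathcal F_t$-measurable point in the range of $\Pi_t$. Both algorithms are admissible. Since $f$ grows at most linearly, induction on $t$ shows that all states, inputs and labels of such a policy are square integrable. In particular, $S<\infty$.

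At a far step, let $\xi'_t$ be the noise in the borrowed label, or zero if no label is borrowed. Assumption 2(a) gives
$$e_t=b_t+h_tV_t-\xi'_t,\qquad |b_t|\le Lh_t, \tag{8}$$
with $b_t$ measurable with respect to $\mathcal F_t$. The minimality of $h_t$ gives the local count:
$$\text{a far step with }h_t=h\text{ is the first visit to }Q_{h/2}(X_t). \tag{9}$$

At a near step, let $\bar\xi_t$ be the mean noise of the labels in $\bar Y_t$. Then $|\bar Y_t-f(X_t)|\le L+|\bar\xi_t|$. Since clipping is nonexpansive, every $z$ satisfies
$$|\Pi_tz-f(X_t)|\le|\bar\xi_t|+\min\big\{L+\ln t,\ \ |z-f(X_t)|+(L-\ln t)_+\big\}. \tag{10}$$

Let $\mathcal H$ be the set of powers of two in $[T^{-1/(2s)},4Z]$. Define
$$\Phi(h)=\sum_{Q\text{ dyadic of side }h}\min\left\{1,\frac{q(Q)}{k_h}\right\},\qquad \Psi=\sum_{h\in\mathcal H}\max\{1,h^2\}\,\Phi(h).$$
By Markov's inequality, $\Phi(h)$ bounds the expected number of cubes of side $h$ that are visited at least $k_h$ times during $\mathcal T$.

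The following lemmas are proved in Appendix E.

**Lemma 3.** For an admissible policy and $\delta\in(0,1/2]$, we have $\max_{t\le T}|X_t|\le\delta^{-C}T^{1/p}$ with probability at least $1-\delta$.

**Lemma 4.** Let $I\subseteq\{1,\dots,T\}$ be a random set with $\{t\in I\}\in\mathcal F_t$. For $t\in I$, let $z_t=\mu_t+\zeta_t$ be a real target and $\psi_t\in\mathbb R^k$ a feature vector. Suppose that:

- $\mu_t$ and $\psi_t$ are $\mathcal F_t$-measurable, $\mu_t$ is square integrable, and $\|\psi_t\|\le1$;
- $\mathbb E[\zeta_t|\mathcal F_t]=0$ and $\mathbb E[\zeta_t^2|\mathcal F_t]\le\sigma^2$.

Let $\hat z_t$ be the ridge prediction with unit penalty from the earlier steps in $I$. Then, for every square integrable $\theta$ that is determined by the first step of $I$,
$$\mathbb E\sum_{t\in I}(\hat z_t-\mu_t)^2\le2\,\mathbb E\Big[\mathbf 1(I\ne\emptyset)\big(\|\theta\|^2+\sigma^2k\ln(1+T)\big)+\sum_{t\in I}(\mu_t-\theta^\top\psi_t)^2\Big].$$
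Here "determined" means that $\theta\mathbf 1(t\in I)$ is $\mathcal F_t$-measurable for every $t$.

**Lemma 5.** For an admissible policy, with all sums restricted to $t\in\mathcal T$:

(a) $\mathbb E\sum_{\rm far}\|e_t\|^2\lesssim\Psi$;

(b) $\mathbb E\sum_{\rm near}|\bar\xi_t|^2\lesssim\Psi\ln T$;

(c) $\mathbb E\sum_{\rm near}\|P_t-f(X_t)\|^2\lesssim1+\Psi\ln T$, whether or not the policy uses $P_t$.

**Lemma 6.** For every $\lambda\ge1$,
$$\Psi\lesssim\ln(TZ)\big[\lambda^d(T^\gamma+Z^2)+S/\lambda^2\big].$$

For Algorithm 1, Lemma 5 gives $S\lesssim1+\Psi\ln T$. By Lemma 6, there is a constant $C_2\ge2$, independent of $\lambda$, such that
$$S\le C_2\ln^2(TZ)\big[\lambda^d(T^\gamma+Z^2)+S/\lambda^2\big].$$
Take $\lambda=\sqrt{2C_2}\,\ln(TZ)$. The last term becomes $S/2$. Since $S$ is finite,
$$S\lesssim(T^\gamma+Z^2)\ln^{d+2}(TZ). \tag{11}$$

Now take $Z=(\delta/2)^{-C}T^{1/p}$ from Lemma 3. With probability at least $1-\delta/2$, we have $\mathcal T=\{1,\dots,T\}$. By Markov's inequality, with probability at least $1-\delta/2$, the regret over $\mathcal T$ is at most $2S/\delta$. Since $2/p\le\gamma$, (11) gives (4) after enlarging $C$.

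Algorithm 1 does not depend on $T$ or $\delta$. Apply (4) with $T=2^j$ and $\delta=j^{-2}$ for $j\ge2$. The Borel–Cantelli lemma and the monotonicity of $R_T$ give the almost sure bound. ∎

## D Proof of Theorem 3

Choose $j$ with $s-1/\ln T\le s_j\le s$. Then $s_j\ge s/2$, Assumption 2 holds with $s_j$, and
$$T^{d/(2s_j+d)}\le e^2\,T^{d/(2s+d)}. \tag{12}$$
Define $\Psi$ using $s_j$. The constants in Lemmas 5 and 6 depend on the smoothness only through the size of $\mathcal H$, so they are uniform over $s_j\in[s/2,s]$.

Apply Lemma 4 to each coordinate of the regression in Algorithm 2. Let $I$ be the set of near steps in $\mathcal T$, and let $\theta$ be $\sqrt J\ln T$ times the $j$-th basis vector. Then $\mu_t-\theta^\top\psi_t$ is a coordinate of $f(X_t)-P_t^j$. Hence
$$\mathbb E\sum_{t\in I}\|\bar Y_t+\hat z_t-f(X_t)\|^2\lesssim J\ln^2T+\mathbb E\sum_{t\in I}\|P^j_t-f(X_t)\|^2 .$$
By (10) and Lemma 5, it follows that $S\lesssim\ln^3T+\Psi\ln T$.

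Since $\ln^3T\lesssim T^\gamma$, Lemma 6 and (12) yield (11) as before. Lemma 3 and Markov's inequality then give (4). ∎

## E Proof of Lemmas

### E.1 Proof of Lemma 3

Let $\omega=(3MT/\delta)^{1/p}$. Call a step $t\le T$ *live* if $|W_i|\le\omega$ for all $i<t$. This event belongs to $\mathcal F_t$. With probability at least $1-\delta/3$, all steps are live.

Put $g_t=b_t+h_tV_t$ at far steps and $g_t=0$ at near steps. By (8), (10) and $\ln T\lesssim\omega$, every live step has $|e_t|\le|g_t|+C\omega$. By Lemma 1(c), there is therefore a constant $\Gamma\ge1$ such that, for all $\rho\ge\omega$,
$$t\text{ is live and }\max_{i<t}|g_i|\le\rho\quad\Longrightarrow\quad|X_t|<H(X_t)\le\Gamma\rho. \tag{13}$$

Divide the live steps into phases. Phase $0$ has level $\rho_0=\omega$. Phase $k$ *fails* at its first step with $|g_t|>\rho_k$. Phase $k+1$ then starts at the next step, with level $\rho_{k+1}=|g_t|$. If a phase never fails, all later levels are set equal to its level.

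Condition on the history at the start of a phase, and write $\rho$ for its level. By (13), all its steps, including a failing one, have $|X_t|<\Gamma\rho$ and $h_t\le2\Gamma\rho$. By (9), at most $(8\Gamma\rho/h)^d$ of its far steps have $h_t=h$. Summing over dyadic $h\le2\Gamma\rho$ gives the pathwise bound
$$\sum_{\text{far }t\text{ in the phase}}(h_t/\rho)^{d+1}\le(8\Gamma)^d\,4\Gamma=:C_3. \tag{14}$$

**Growth of the level.** At a far step, $\mathbb E[|g_t|^{d+1}|\mathcal F_t]\le Ch_t^{d+1}$. Also, $\rho_{k+1}^{d+1}$ is at most $\rho_k^{d+1}$ plus the sum of $|g_t|^{d+1}$ over phase $k$. By (14), for a constant $C_4$,
$$\mathbb E\rho_k^{d+1}\le C_4^k\,\omega^{d+1}. \tag{15}$$

**Probability of no failure.** At a far step of the phase, we have two lower bounds on $\mathrm P(|g_t|\le\rho\mid\mathcal F_t)$. Markov's inequality gives $1-C(h_t/\rho)^{d+1}$. The probability is also at least a constant $c>0$. Indeed, $|g_t|\le\rho$ whenever $V_t$ is within $1/(2\Gamma)$ of the point $-b_t/h_t$, whose norm is at most $L$.

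Use the first bound when it exceeds $1/2$, and the second otherwise. For a constant $C_5$, this gives
$$\mathrm P(|g_t|\le\rho\mid\mathcal F_t)\ge\exp\big(-C_5(h_t/\rho)^{d+1}\big).$$
Consequently, the running product of
$$\mathbf 1(|g_t|\le\rho)\exp\big(C_5(h_t/\rho)^{d+1}\big)$$
over the far steps of the phase is a submartingale that starts at one. It vanishes on failure, and by (14) it never exceeds $e^{C_3C_5}$. So with conditional probability at least $\pi_0=e^{-C_3C_5}$, the phase does not fail.

**Conclusion.** Let $K=\lceil\pi_0^{-1}\ln(3/\delta)\rceil$. The first $K$ phases all fail with probability at most $\delta/3$. By (15), $\rho_K^{d+1}>3C_4^K\omega^{d+1}/\delta$ has probability at most $\delta/3$. Outside the three exceptional events, (13) gives
$$\max_{t\le T}|X_t|\le\Gamma\rho_K\le\delta^{-C}T^{1/p}. \qquad∎$$

### E.2 Proof of Lemma 4

Let $\Sigma_t=\mathrm{Id}+\sum_{i\in I,\,i<t}\psi_i\psi_i^\top$ and $\kappa_t=\psi_t^\top\Sigma_t^{-1}\psi_t\le1$. Before step $t$, the ridge objective at a point $\theta'$ equals its minimum plus $(\theta'-\hat\theta_t)^\top\Sigma_t(\theta'-\hat\theta_t)$, where $\hat\theta_t$ is the minimizer. Adding the term $(z_t-\theta'^\top\psi_t)^2$ raises the minimum by $(z_t-\hat z_t)^2/(1+\kappa_t)$. Hence
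$$\sum_{t\in I}\frac{(z_t-\hat z_t)^2}{1+\kappa_t}\le\mathbf 1(I\ne\emptyset)\|\theta\|^2+\sum_{t\in I}(z_t-\theta^\top\psi_t)^2 .$$

Substitute $z_t=\mu_t+\zeta_t$ and take expectations. The terms linear in $\zeta_t$ have mean zero, so
$$\mathbb E\sum_{t\in I}\frac{(\mu_t-\hat z_t)^2}{1+\kappa_t}\le\mathbb E\Big[\mathbf 1(I\ne\emptyset)\|\theta\|^2+\sum_{t\in I}(\mu_t-\theta^\top\psi_t)^2+\sigma^2\sum_{t\in I}\frac{\kappa_t}{1+\kappa_t}\Big].$$
The last sum vanishes if $I$ is empty. Otherwise it is at most
$$\sum_{t\in I}\ln(1+\kappa_t)=\ln\det\Sigma_{T+1}\le k\ln(1+T).$$
Finally, use $1+\kappa_t\le2$ on the left. ∎

### E.3 Proof of Lemma 5

**(a)** A far step in $\mathcal T$ has $2\le h_t\le4Z$. By (9), the expected number of these steps with $h_t=h$ is at most $\Phi(h/2)$. At this scale, the terms $b_t+h_tV_t$ in (8) therefore contribute at most $Ch^2\Phi(h/2)$.

Each label borrowed at scale $h$ comes from the first visit to a cube of side $h$. By (9), that cube lends it at most $2^d$ times. Whether step $i$ is a first visit in $\mathcal T$ is known before $\xi_i$ is drawn. So the terms $\xi'_t$ contribute at most $C\Phi(h)$. Summing over $h$ proves (a).

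**(b)** Fix a dyadic unit cube, and let $N$ be its number of visits in $\mathcal T$. Let $G_k$ be the sum of $\xi_i$ over its first $\min\{k,N\}$ visits. Orthogonality of martingale increments gives
$$\mathbb E\|G_k\|^2\lesssim\mathbb E\min\{k,N\}\le k\,\mathrm P(N\ge1).$$
The contribution of this cube is at most $\sum_{k\le T}\mathbb E\|G_k\|^2/k^2\lesssim\mathrm P(N\ge1)\ln T$. Summing over the unit cubes gives $C\Phi(1)\ln T$.

**(c)** Fix a dyadic cube $Q$ of side $h\le1$. Let $I_Q$ be the set of steps in $\mathcal T$ assigned to it, and let $t_Q$ be the first of them. Let $F_Q$ be the polynomial from Assumption 2(b).

On $Q$ we have $|F_Q-O_Q|\le3L+|\bar\xi_{t_Q}|$. All norms on polynomials of degree at most $\ell$ on the unit cube are equivalent. Hence each coordinate of $F_Q-O_Q$ equals $\theta^\top\psi_Q$, where $\theta$ is determined by step $t_Q$ and
$$\|\theta\|^2\lesssim1+|\bar\xi_{t_Q}|^2.$$
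Since $|I_Q|\le2k_h$, the squared approximation errors in each coordinate sum to at most $2k_hL^2h^{2s}=2L^2$. By Lemma 4, the expected total squared error on $I_Q$ before clipping is at most
$$C\,\mathbb E\big[\mathbf 1(I_Q\ne\emptyset)(\ln T+|\bar\xi_{t_Q}|^2)\big].$$

Now sum over $Q$. Distinct cubes have distinct $t_Q$, so (b) bounds the noise terms. A unit cube with $I_Q\ne\emptyset$ has been visited. If $h<1$ and $I_Q\ne\emptyset$, then the parent of $Q$ has been visited at least $k_{2h}$ times in $\mathcal T$, which also forces $2h\in\mathcal H$. Each parent has $2^d$ children. Therefore $\sum_Q\mathrm P(I_Q\ne\emptyset)\lesssim\Psi$.

Finally, account for clipping by (10), using (b) and $\sum_t(L-\ln t)_+^2\le C$. ∎

### E.4 Proof of Lemma 6

For $r\ge h$, at most $(4r/h)^d$ dyadic cubes of side $h$ meet $[-r,r]^d$. All the others lie in $\{|x|>r\}$. By Lemma 2,
$$\Phi(h)\lesssim(r/h)^d+k_h^{-1}\big(Tr^{-p}+Sr^{-2}\big). \tag{16}$$
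Let $h_*=T^{-1/(2s+d)}$. There are four ranges of $h$.

**(1) $h\le h_*$.** The total mass of $q$ is at most $T$, so $\Phi(h)\le Th^{2s}\le T^{d/(2s+d)}$.

**(2) $h_*<h\le1$.** Put $u=(Th^{2s-p})^{1/(d+p)}$, so that $hu\ge1$. Taking $r=\lambda hu$ in (16) gives
$$\Phi(h)\lesssim\lambda^du^d+S/\lambda^2 .$$
The quantity $u^d$ is monotone in $h$. It equals $T^{d/(2s+d)}$ at $h=h_*$ and $T^{d/(d+p)}$ at $h=1$. Hence it is at most $T^\gamma$.

**(3) $1<h\le T^{1/p}$.** Put $u=(Th^{-p})^{1/(d+p)}\ge1$. Taking $r=\lambda hu$ gives
$$h^2\Phi(h)\lesssim\lambda^dh^2u^d+S/\lambda^2 .$$
The quantity $h^2u^d$ is monotone in $h$. It equals $T^{d/(d+p)}$ at $h=1$ and $T^{2/p}$ at $h=T^{1/p}$. Hence it is at most $T^\gamma$.

**(4) $T^{1/p}<h\le4Z$.** Taking $r=\lambda h$ gives $h^2\Phi(h)\lesssim\lambda^dZ^2+S/\lambda^2$.

Since $|\mathcal H|\lesssim\ln(TZ)$, summing over $h\in\mathcal H$ proves the lemma. ∎
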